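\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\HZ}{\mathrm{HZ}}
\newcommand{\IK}{\mathrm{IK}}

\title{Nash Bargaining Under Bi-Valued Utilities:\\
How Much of Its Gains Can Fair and Strategyproof Rules Deliver?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nash Bargaining Under Bi-Valued Utilities}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aziz and Brown (2020) showed that Nash bargaining (NB) from the uniform
random assignment is neither envy-free nor strategyproof under 1-0 utilities.
We determine how large these failures are, and we bound how much of NB
survives when they are removed. With $n$ agents and 1-0 utilities, NB has envy
ratio and incentive ratio $\Theta(n)$, however ties are broken. Nevertheless,
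for bi-valued utilities we construct a polynomial-time rule that is
strategyproof, envy-free and Pareto optimal, and that gives every agent at
least half of her NB gain over the uniform assignment. The Hylland-Zeckhauser
rule guarantees no positive fraction of this gain. No rule that is
strategyproof or envy-free can guarantee more than $3/4$ for all $n$; the exact
constant remains open. Finally, if $n\geq 3$ and a single agent may report an
arbitrary third utility value, then no strategyproof rule guarantees any
positive fraction.
\end{abstract}

\section{Introduction}

The bargaining solution of \citet{Nash50} is a standard way of sharing the
benefits of cooperation. It fixes what happens if the agents disagree and
maximizes the product of their gains over that outcome. When $n$ agents have
equal claims to $n$ items and each needs exactly one, the natural disagreement
outcome is a uniformly random matching. We write NB for the resulting rule.
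\citet{ACGH20} proposed it as the benchmark for random assignment with cardinal
utilities.

We study NB when utilities are bi-valued, so that each agent sorts the items
into two classes. On this domain, \citet{AzBr20} showed that the pseudo-market
rule of \citet{HyZe79}, or HZ, is equivalent to the egalitarian rule of
\citet{BoMo04} and to the algorithm of \citet{KaSe06}. Efficiency,
envy-freeness and strategyproofness are therefore compatible. They also gave a
five-agent example with 1-0 utilities in which NB produces envy by a factor of
$11/9$ and rewards a lie by a factor of $11/10$, and they expected such failures
for other disagreement points too.

Later results on Nash bargaining are more encouraging. If the disagreement
point is zero, then envy and the benefit from lying are bounded by a factor of
$2$ for all cardinal utilities \citep{TrVa24}. If the disagreement utilities are
public, then Nash bargaining is strategyproof under 1-0 utilities
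\citep{GTV20}. Neither result covers NB, whose disagreement utilities are
computed from the reports. For NB itself, \citet{ACGH20} give a strategyproof
rule that approximates each agent's \emph{utility} within
$O(2^{2\sqrt{\log n}})$ for all cardinal utilities. That measure includes what
the agent would have received with no agreement. We ask for an approximation of
each agent's \emph{gain} over the uniform assignment. Gains are what NB
multiplies, and their ratios are unaffected by shifting utilities. Securing a
fraction $\rho\leq 1$ of the gain secures at least that fraction of the utility,
but the converse fails.

\paragraph{Contributions}
We first show that the failures found by Aziz and Brown are, up to a constant,
as large as they can be for a rule that respects the uniform assignment. Under
1-0 utilities, the envy ratio and the incentive ratio of NB lie between $n/8$
and $n$. If the disagreement utilities are multiplied by $\lambda\in[0,1)$, both
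ratios converge to exactly $1/(1-\lambda)$ (Theorem~\ref{th:nb}).

Our main result is that half of every NB gain can still be delivered under
bi-valued utilities by a rule that is exactly strategyproof, envy-free and
Pareto optimal (Corollary~\ref{cor:half}). We introduce the \emph{in-kind} rule,
which protects an agent's uniform share of each liked item instead of her
disagreement utility. It has all three properties (Theorem~\ref{th:ik}). Both HZ
and the in-kind rule can give zero gain to an agent who gains under NB.
However, her gains under the two rules always add up to at least her NB gain
(Theorem~\ref{th:sum}), so it suffices to toss a coin between them.

We then prove two limits. Even under 1-0 utilities, strategyproofness alone or
envy-freeness alone rules out a fraction above $3/4$ that holds for all $n$
(Theorem~\ref{th:34}). We do not close the gap between $1/2$ and $3/4$. If
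$n\geq3$ and one agent has a private third value from a suitable set of $K$
values, then no strategyproof rule secures more than $9/K$
(Theorem~\ref{th:tri}). Hence the guarantee of \citet{ACGH20} has no counterpart
for gains, with any factor depending only on $n$.

\section{Preliminaries}

The agents are $N=\{1,\ldots,n\}$ and the items are $O=\{o_1,\ldots,o_n\}$.
Agent $i$ has utility $u_{ij}\geq0$ for $o_j$. An \emph{assignment} is a doubly
stochastic matrix $x$; these are the balanced assignments of \citet{AzBr20}. We
write $u_i(x_k)=\sum_j u_{ij}x_{kj}$ and $x_k(B)=\sum_{o_j\in B}x_{kj}$. The
\emph{disagreement utility} and the \emph{gain} of agent $i$ are
\[
d_i=\frac1n\sum_j u_{ij},\qquad g_i(x)=u_i(x_i)-d_i .
\]
An assignment is \emph{proportional} if all gains are non-negative. It is
\emph{Pareto optimal} if no assignment is better for some agent and worse for
none.

A rule selects one assignment for each profile in its domain. For given $n$,
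its \emph{envy ratio} is the least $c\geq1$ such that
$u_i(x_k)\leq c\,u_i(x_i)$ for all outcomes $x$ and agents $i,k$. Its
\emph{incentive ratio} \citep{CDZ11} is the least $c\geq 1$ such that
$u_i(x'_i)\leq c\,u_i(x_i)$ whenever $x$ is the truthful outcome and $x'$ results
from a misreport by $i$ within the domain. The rule is \emph{envy-free},
respectively \emph{strategyproof}, if the corresponding ratio is $1$. Averaging
over $k$ shows that envy-freeness implies proportionality.

Utilities are \emph{bi-valued} if each agent $i$ has a non-empty set $D_i$ of
\emph{liked} items worth $\alpha_i$, and all other items are worth
$\beta_i<\alpha_i$. They are \emph{1-0} if $\alpha_i=1$ and
$\beta_i=0$.\footnote{Aziz and Brown assume that every item is valued positively
by someone. We do not need this. The instances in Theorem~\ref{th:nb} satisfy
it. For the bound $3/4$ and for Theorem~\ref{th:tri}, it can be restored by
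adding $1$ to all utilities.}
Passing from bi-valued to 1-0 utilities preserves each agent's ranking of
assignments and rescales her gain by a positive constant. Under 1-0 utilities,
$d_i=|D_i|/n$. Agent $i$ is \emph{satiated} if $x_i(D_i)=1$. For $A\subseteq N$,
let $D(A)=\bigcup_{k\in A}D_k$. We call $A$ \emph{closed} in $x$ if every item in
$D(A)$ is held entirely by members of $A$ who like it. Unions of closed sets are
closed.

\paragraph{Fractional matchings}
A \emph{fractional matching} is a non-negative matrix $z$ with row and column
sums at most $1$ and with $z_{ij}=0$ for $o_j\notin D_i$. It is \emph{maximum} if
the sum of its entries is as large as possible. We use two standard facts
\citep[see][]{BoMo04}. A maximum fractional matching is a convex combination of
maximum integral matchings. Under bi-valued utilities, an assignment is Pareto
optimal if and only if its \emph{liked part}, obtained by setting the entries for
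unliked items to zero, is maximum.

If $z$ has row deficits $a_i$ and column deficits $b_j$, its \emph{completion} is
the assignment $x_{ij}=z_{ij}+a_ib_j/\sum_k a_k$, or $z$ itself if there is no
deficit. If $z$ is maximum, then $a_ib_j=0$ for $o_j\in D_i$, so $z$ is the liked
part of its completion.

Given a matrix $f$ with $0\leq f\leq z$, we say that $k$ \emph{points to} $l$ if
$f_{lj}>0$ for some $o_j\in D_k$. The next lemma is the usual alternating path
argument. Its sets play the role of the bottleneck sets of \citet{KaSe06}.

\begin{lemma}\label{lem:path}
Let $z$ be a maximum fractional matching in which $i$ is not satiated, and let
$0\leq f\leq z$. Let $A$ consist of $i$ and all agents reachable from $i$.
\begin{enumerate}
\item[(a)] Every item in $D(A)$ is exhausted by $z$, and in $f$ it is held only by
members of $A$.
\item[(b)] For $l\in A\setminus\{i\}$ and small $\varepsilon>0$, we can change $f$,
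keeping $z-f$ fixed and $z$ a maximum fractional matching, so that row sum $i$
rises by $\varepsilon$, row sum $l$ falls by $\varepsilon$, and the other row
sums are unchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), follow a simple path from $i$ to $l$ and let each agent take
$\varepsilon$ of a liked item from the next agent's row of $f$. If an item in
$D_l$ were not exhausted, $l$ could then make up her loss from it, enlarging $z$.
If an item in $D_i$ were not exhausted, $i$ could take it directly. The rest of
(a) follows from the definition of $A$.\qed
\end{proof}

Since every item must be assigned, an agent might hide a liked item in the hope
of receiving it as a leftover. Pareto optimality prevents this.

\begin{lemma}\label{lem:left}
Let $x$ and $x'$ be Pareto optimal for two 1-0 profiles that differ only in that
$i$ likes $D_i$ in the first and $D_i'$ in the second. If $i$ is not satiated in
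$x$, then $x'_i(D_i\setminus D'_i)=0$.
\end{lemma}
\begin{proof}
Let $\nu$ be the maximum size of a matching that leaves $i$ unmatched. Since $i$
is not satiated in $x$, some maximum matching of the first profile misses her,
so its size is $\nu$. Suppose that $x'_{ij}>0$ for some
$o_j\in D_i\setminus D'_i$. Then $x'_i(D'_i)<1$, so the maximum size in the second
profile is also $\nu$. The liked part of $x'$ together with $x'_{ij}$ has size
above $\nu$. Hence there is an integral matching of size $\nu+1$ when $i$ likes
$D_i\cup D'_i$. It gives $i$ only one item, so it is a matching for one of the two
profiles, a contradiction.\qed
\end{proof}

\section{Solution Concepts}

\paragraph{Nash bargaining}
For $\lambda\in[0,1]$, call $u_i(x_i)-\lambda d_i$ the \emph{surplus} of $i$. An
$\NB_\lambda$ solution maximizes the product of the surpluses over the
assignments in which all are non-negative. Agents whose surplus is zero in all
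such assignments are omitted from the product. By convexity, the remaining
factors are all positive at an optimum. The solutions are Pareto optimal, and
strict concavity of the logarithm shows that they all give the same utilities.
We write NB for $\NB_1$ and $x^{\NB}$ for an NB solution. A rule \emph{secures a
fraction $\rho$ of the NB gains} if its outcome $x$ satisfies
$g_i(x)\geq\rho\,g_i(x^{\NB})$ for every profile and every agent.

\paragraph{In-kind rules}
NB may honour an agent's disagreement utility using any items she likes. Under
the in-kind rule, her claim to $1/n$ of an item can be met only from that item,
and what remains is shared as equally as possible. Algorithm~\ref{algo:ik}
defines a family $\IK_\theta$ in which the claim is $\theta/n$. We call $e$ the
\emph{protected part} and $f$ the \emph{extra part}.

\begin{algorithm}[ht]
\caption{The rule $\IK_\theta$, for $\theta\in[0,1]$}\label{algo:ik}
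\begin{algorithmic}[1]
\REQUIRE Bi-valued utilities with liked sets $D_1,\ldots,D_n$
\ENSURE An assignment
\STATE Call a pair $(e,f)$ of non-negative matrices \emph{feasible} if $e+f$ is a
fractional matching and $e_{ij}\leq\theta/n$ for all $i,j$. Write
$y_i=\sum_j f_{ij}$.
\STATE Find the feasible pair that lexicographically minimizes
\[
\Phi=\Big(-\sum_{i,j}(e_{ij}+f_{ij}),\ -\sum_{i,j}e_{ij},\ \sum_i y_i^2,\
\sum_{i,j}(e_{ij}^2+f_{ij}^2)\Big).
\]
\RETURN the completion of $e+f$.
\end{algorithmic}
\end{algorithm}

The minimizer is unique because all coordinates of $\Phi$ are convex and the
last is strictly convex. The third coordinate determines $(y_i)_i$ uniquely, so
each of the four stages optimizes over a polytope. For rational $\theta$, the
rule is thus computed in polynomial time by two linear programs and two convex
quadratic programs \citep{KTK80}.

We write IK for $\IK_1$. The rule $\IK_0$ minimizes the sum of squared 1-0
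utilities over maximum fractional matchings. It therefore gives the egalitarian
utilities, which Lorenz dominate all feasible ones \citep{BoMo04} and which are
the HZ utilities \citep[Theorem~2]{AzBr20}. From now on, HZ means $\IK_0$. We
denote the two outcomes by $x^{\IK}$ and $x^{\HZ}$.

\begin{example}\label{ex:three}
Let $n=3$, with 1-0 utilities, $D_1=D_2=\{o_1,o_2\}$ and $D_3=\{o_1\}$. The
disagreement utilities are $(2/3,2/3,1/3)$, so a total gain of $1/3$ is available.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcc}
 & utilities & gains\\ \midrule
NB & $(7/9,\,7/9,\,4/9)$ & $(1/9,\,1/9,\,1/9)$\\
HZ & $(2/3,\,2/3,\,2/3)$ & $(0,\,0,\,1/3)$\\
IK & $(5/6,\,5/6,\,1/3)$ & $(1/6,\,1/6,\,0)$
\end{tabular}
\end{center}
Neither HZ nor IK secures a positive fraction of the NB gains.
\end{example}

\section{Envy and Manipulation Under Nash Bargaining}

\citet{AzBr20} relate NB under 1-0 utilities to leximin optimization of the
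gains. We need the following local form of this relation.

\begin{lemma}\label{lem:nb}
Let $x$ be an $\NB_\lambda$ solution under 1-0 utilities in which $i$ is not
satiated. The set of agents reachable from $i$ in the liked part of $x$,
including $i$, is closed. None of its members has a larger surplus than $i$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:path} with both $f$ and $z$ equal to the liked part of $x$.
Part (a) gives closedness. If a member $l$ had a larger surplus than $i$, then
part (b), followed by completion, would move a little surplus from $l$ to $i$.
Both surpluses would then be positive, so neither agent is omitted from the
product, and the product would increase.\qed
\end{proof}

\begin{theorem}\label{th:nb}
Under 1-0 utilities, consider any rule that selects $\NB_\lambda$ solutions.
\begin{enumerate}
\item If $\lambda=1$ and $n\geq4$, its envy ratio and incentive ratio both lie in
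$[n/8,\,n]$.
\item If $\lambda<1$, both ratios are at most $1/(1-\lambda)$, and both converge to
$1/(1-\lambda)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $K\geq2$ and $n\geq K+2$. Set
\[
s=\Big\lceil\frac{n-K-1}{K-1}\Big\rceil,\qquad
v=\frac{s}{n-K-1}\in\Big[\frac1{K-1},1\Big],\qquad
\eta=v-\frac{\lambda(s-1)}{n}.
\]
Take a set $S$ of $s$ items with $o_1\notin S$. In profile $P_0$, agents
$1,\ldots,K$ are \emph{broad} and like $S\cup\{o_1\}$. Agents $K+1,\ldots,n-1$ are
\emph{plain} and like $S$. Agent $n$ likes the remaining items. For
$1\leq i\leq K$, profile $P_i$ is the same except that $i$ likes only $o_1$.

In each profile, agents $1,\ldots,K$ hold all of $o_1$. If one of them is not
satiated, this follows from Lemma~\ref{lem:nb}. Otherwise some broad agent holds
part of $S$. Then some plain agent is not satiated and points to her, and the
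lemma applies again.

Choose $i\leq K$ who holds at least $1/K$ of $o_1$ at $P_0$, and let $x$ be the
outcome at $P_i$. Every agent has positive utility under $\NB_\lambda$, so all
$K-1$ broad agents point to $i$. We claim that $i$ is reachable from a plain or
broad agent with utility below $v$. If a broad agent holds part of $S$, a plain
agent of least utility will do. Otherwise the utilities of the broad agents sum
to less than $1$, and one of them is below $1/(K-1)\leq v$. Lemma~\ref{lem:nb} now
gives
\[
x_{i1}-\lambda/n<v-\lambda s/n,\qquad\text{that is,}\qquad x_{i1}<\eta .
\]
Agent $i$ can get at least $1/K$ of $o_1$ by reporting $S\cup\{o_1\}$. Also, some
agent holds at least $1/K$ of $o_1$ in $x$. Hence both ratios are at least
$1/(K\eta)$.

For $\lambda=1$ and $K=2$, we have $\eta=4/n$, which gives $n/8$. For $\lambda<1$
and fixed $K$, we have $\eta\to(1-\lambda)/(K-1)$ as $n\to\infty$. Since $K$ is
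arbitrary, the lower limit of each ratio is at least $1/(1-\lambda)$.

\emph{Upper bounds.} For $\lambda=1$, each agent gets utility at least $1/n$, and
no allocation is worth more than $1$. Now let $\lambda<1$. Consider a closed set
$A$ in which all surpluses are at most $t$, and let $U$ be its largest utility.
Then $|D(A)|\leq nU$, so $U\leq t+\lambda U$ and
\begin{equation}\label{eq:U}
U\leq t/(1-\lambda).
\end{equation}
It suffices to consider an agent $i$ who is not satiated in the truthful outcome
$x$. Let $t\leq u_i(x_i)$ be her surplus and let $A$ be her set from
Lemma~\ref{lem:nb}. Items in $D_i$ are held only by members of $A$ who like them,
so \eqref{eq:U} bounds her envy.

Suppose that she reports $D_i'$ and that the outcome $x'$ has
$x'_i(D_i)>x_i(D_i)$. Each $k\in A\setminus\{i\}$ with $x'_k(D_k)<x_k(D_k)$ is not
satiated in $x'$ and has surplus below $t$ there. Let $A'$ be the union, possibly
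empty, of the closed sets that Lemma~\ref{lem:nb} gives for these agents at the
reported profile.

If $i\notin A'$, put $T=D(A)\setminus D(A')$. In $x$, the items of $T$ are held by
members of $A\setminus A'$ who like them. In $x'$, these agents get liked items
only from $T$. Thus
\[
|T|\leq\sum_{k\in A\setminus A'}x_k(D_k)<\sum_{k\in A\setminus A'}x'_k(D_k)\leq|T|,
\]
which is impossible. So $i\in A'$. Lemma~\ref{lem:left}, and \eqref{eq:U} applied
to $A'$, give $x'_i(D_i)\leq x'_i(D'_i)\leq t/(1-\lambda)$.\qed
\end{proof}

On the segment from the zero to the uniform disagreement point, the expectation
of Aziz and Brown is therefore correct, for large $n$, at every point except
zero.

\section{Securing Half of the Nash Bargaining Gains}

We first describe the outcome of an in-kind rule from the viewpoint of an agent
who is not satiated.

\begin{lemma}\label{lem:ik}
Let $(e,f)$ be the pair chosen by $\IK_\theta$, and suppose that $i$ is not
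satiated.
\begin{enumerate}
\item[(a)] There is a set $A\ni i$ with $y_k\leq y_i$ for all $k\in A$ such that
every item in $D(A)$ is exhausted by $e+f$ and is held in $f$ only by members of
$A$.
\item[(b)] We have $e_{ij}=\theta/n$ for all $o_j\in D_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:path} with $z=e+f$. If $y_k>y_i$ for some $k\in A$,
part (b) of that lemma lowers the third coordinate of $\Phi$ and leaves the first
two unchanged. This proves (a).

If $e_{ij}<\theta/n$ for some $o_j\in D_i$, then $\sum_k e_{kj}<1$. Since $o_j$ is
exhausted, $f_{kj}>0$ for some $k$, possibly $k=i$. Moving a small amount from
$f_{kj}$ to $e_{ij}$ is feasible, preserves the first coordinate and lowers the
second. This proves (b).\qed
\end{proof}

The incentive argument below compares two optimal flows one cycle at a time, a
standard method for networks with convex costs \citep[see][]{GrVe85}.

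\begin{theorem}\label{th:ik}
Under bi-valued utilities, $\IK_\theta$ is Pareto optimal, envy-free and
strategyproof for every $\theta\in[0,1]$.
\end{theorem}
\begin{proof}
We may assume 1-0 utilities. The outcome $x$ is Pareto optimal because $e+f$ is
maximum. A satiated agent has no envy and no profitable lie, so fix an agent $i$
who is not satiated.

\emph{Envy-freeness.} By Lemma~\ref{lem:ik}, $x_i(D_i)=\theta d_i+y_i$, and the
completion hands out no item of $D_i$. Every agent $k$ has
$e_k(D_i)\leq\theta d_i$. Moreover, $f_k(D_i)=0$ for $k\notin A$ and
$f_k(D_i)\leq y_k\leq y_i$ for $k\in A$. Hence $x_k(D_i)\leq x_i(D_i)$.

\emph{Strategyproofness.} Build a network with a source, a sink, a node for each
item, and two nodes $k$ and $k^*$ for each agent. Its arcs, for all $k$ and $j$,
are as follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
arc & flow & capacity\\ \midrule
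source $\to k$ & $\sum_j(e_{kj}+f_{kj})$ & $1$\\
$k\to o_j$ & $e_{kj}$ & $\theta/n$\\
$k\to k^*$ & $y_k$ & $\infty$\\
$k^*\to o_j$ & $f_{kj}$ & $\infty$\\
$o_j\to$ sink & $\sum_k(e_{kj}+f_{kj})$ & $1$\\
sink $\to$ source & $\sum_{k,j}(e_{kj}+f_{kj})$ & $\infty$
\end{tabular}
\end{center}
The feasible pairs are the circulations that send nothing from $k$ or $k^*$ to
items outside the set reported by $k$. Each coordinate of $\Phi$ is a sum of
convex functions of single arc flows, and these functions do not depend on the
reports.

Let $w$ and $w'$ be the circulations chosen when $i$ reports $D_i$ and $D'_i$. Let
$T$ be the set of arcs from $i$ or $i^*$ to items in $D_i$. By
Lemma~\ref{lem:left}, her true utility in both cases is the total flow on $T$.
Suppose that it is larger in $w'$. Write $w'-w$ as a positive combination of
simple cycles, each using an arc forwards only if $w'>w$ on it and backwards only
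if $w'<w$ on it. Some cycle $C$ has more forward than backward arcs in $T$.

By Lemma~\ref{lem:ik}(b), the arcs of $T$ that leave $i$ are full in $w$, so none
is used forwards. Also, $C$ leaves $i^*$ at most once. Hence $C$ uses exactly one
arc of $T$, a forward arc $i^*\to o_j$, and $o_j\in D_i\cap D'_i$. Arcs from $i$ or
$i^*$ to items outside $D_i$ are empty in $w$, so none is used backwards. It
follows that $C$ enters $i^*$ from $i$ and uses no other arc between $\{i,i^*\}$
and the items.

For small $\varepsilon>0$, therefore, $w+\varepsilon C$ is feasible under the true
report and $w'-\varepsilon C$ is feasible under the false one. On each arc, these
two flows lie between $w$ and $w'$ and sum to $w+w'$. By convexity,
\[
[\Phi(w+\varepsilon C)-\Phi(w)]+[\Phi(w'-\varepsilon C)-\Phi(w')]\leq0
\]
in every coordinate. But $w$ and $w'$ are unique minimizers, so both brackets are
lexicographically positive, and so is their sum. This is a contradiction.\qed
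\end{proof}

In Example~\ref{ex:three}, HZ and IK neglect different agents. The next theorem
shows that they always complement each other in this way.

The reason is easiest to see when all agents have the same HZ utility, the same
NB gain and the same IK gain, and nobody is satiated. Put $B=D(N)$. The NB gain is
then the average over $k$ of $|B\setminus D_k|/n$. The IK gain is the same average,
because it shares out the unwanted parts of the uniform assignment. In general,
the three rules have different bottleneck sets, and IK loses by protecting
shares that NB would reallocate. We show that the HZ gain covers this loss.

\begin{theorem}\label{th:sum}
Under bi-valued utilities, every agent $i$ satisfies
\[
g_i(x^{\HZ})+g_i(x^{\IK})\ \geq\ g_i(x^{\NB}).
\]
\end{theorem}
\begin{proof}
We may assume 1-0 utilities. Put $h=u_i(x^{\HZ}_i)$, $y=g_i(x^{\IK})$ and
$t=g_i(x^{\NB})$. We must show that $(h-d_i)+y\geq t$. Both summands are
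non-negative by envy-freeness, and $t\leq1-d_i$. So we may assume that $i$ is
satiated under neither HZ nor IK. By Lemma~\ref{lem:ik}(b), $y$ is then the size
of her extra part under IK.

\emph{Step 1: one bottleneck for each rule.} Let $Y$ be the union of the closed
sets from Lemma~\ref{lem:nb}, taken over all agents who under NB are not satiated
and have gain below $t$. All members of $Y$ have NB gain below $t$, so
$i\notin Y$. Define
\[
\Gamma(A)=D(A)\setminus D(Y),\qquad \bar d_k=\min\{d_k,1-t\},\qquad
\bar d(A)=\sum_{k\in A}\bar d_k .
\]
Under NB, an agent $k\notin Y$ is satiated or has gain at least $t$, so her utility
is at least $t+\bar d_k$. Since $Y$ is closed, she holds nothing from $D(Y)$. Thus
\begin{equation}\label{eq:nb}
|\Gamma(A)|\geq|A|\,t+\bar d(A)\qquad\text{for all }A\subseteq N\setminus Y .
\end{equation}

Take the set that Lemma~\ref{lem:ik}(a) gives for $i$ under HZ, and remove the
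members of $Y$ to obtain $Z_0\ni i$. The original set is closed in $x^{\HZ}$ and its
utilities are at most $h$. Items in $\Gamma(Z_0)$ are liked by no member of $Y$, so
they are held by members of $Z_0$. Hence
\begin{equation}\label{eq:hz}
|\Gamma(Z_0)|\leq|Z_0|\,h,\qquad |D(Z_0)|\leq(|Y|+|Z_0|)\,h .
\end{equation}
Together with \eqref{eq:nb}, this gives $t\leq h$.

In the same way, obtain $L_0\ni i$ by removing $Y$ from the set that
Lemma~\ref{lem:ik}(a) gives under IK. For a set $B$ of items, let
\[
s(B)=\frac1n\sum_{k\in N}|B\setminus D_k| .
\]
This function is non-negative and additive, and the protected part uses at most
$|B|-s(B)$ of $B$. The items in $\Gamma(L_0)$ are exhausted under IK, and their
extra parts go to members of $L_0$, each of whom has at most $y$. Hence
\begin{equation}\label{eq:ik}
s(\Gamma(L_0))\leq|L_0|\,y .
\end{equation}

\emph{Step 2: making the bottlenecks nested.} Let $\xi=(|Y|+|Z_0|)/n\leq1$. By
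\eqref{eq:hz}, $d_i\leq\xi h$. If $y\geq\xi t$, then
$h-d_i+y\geq(1-\xi)h+\xi t\geq t$ and we are done. So assume $y<\xi t$. We find sets
$L\subseteq Z\subseteq N\setminus Y$ with $i\in L$ such that $B=\Gamma(L)$ and
$Q=\Gamma(Z)$ satisfy
\begin{equation}\label{eq:nest}
s(B)\leq|L|\,y,\qquad |Q|\leq|Z|\,h,\qquad |D_i|+|Q|-|B|\leq(|Y|+|Z|)\,h .
\end{equation}
Let $E=L_0\setminus Z_0$ and $F=\Gamma(L_0)\setminus\Gamma(Z_0)$. No member of
$Y\cup Z_0$ likes an item in $F$, so $s(F)\geq\xi|F|$.
\begin{itemize}
\item If $|F|\geq|E|\,t$, take $L=L_0\cap Z_0$ and $Z=Z_0$. Then
$B\subseteq\Gamma(L_0)\setminus F$, so
$s(B)\leq|L_0|\,y-|E|\,\xi t\leq|L|\,y$. The second inequality is in \eqref{eq:hz}.
\item If $|F|<|E|\,t$, take $L=L_0$ and $Z=Z_0\cup L_0$. The first inequality is
\eqref{eq:ik}, and $|Q|=|\Gamma(Z_0)|+|F|\leq|Z_0|\,h+|E|\,t\leq|Z|\,h$.
\end{itemize}
In both cases, $B\subseteq Q$, and $D_i$ and $Q\setminus B$ are disjoint subsets of
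$D(Z_0)$. So the third inequality follows from \eqref{eq:hz}.

\emph{Step 3: counting.} Let $\delta=\min\{\bar d(L)/|L|,\ \bar d(Z)/|Z|\}$, and let
$A\in\{L,Z\}$ attain the minimum. By \eqref{eq:nb} and \eqref{eq:nest},
\begin{equation}\label{eq:delta}
|B|\geq|L|(t+\delta),\qquad |Q|\geq|Z|(t+\delta),\qquad h\geq t+\delta .
\end{equation}
Put $b=\min\{|B|,\,n(1-t)\}$. Every agent $k$ has
$|B\setminus D_k|\geq b-n\bar d_k$. This is clear if $\bar d_k=d_k$, and otherwise
the right side is at most zero. Members of $Y$ like nothing in $B$, and
$|L|\leq|A|$. Therefore
\begin{equation}\label{eq:y}
\begin{split}
ny\ \geq\ \frac{n\,s(B)}{|L|}
&\ \geq\ \frac{|Y||B|}{|L|}+\frac1{|A|}\sum_{k\in A}|B\setminus D_k|\\
&\ \geq\ |Y|(t+\delta)+b-n\delta .
\end{split}
\end{equation}
If $b=n(1-t)$, then $b\geq nd_i$. So $y\geq d_i-\delta$, and
$h-d_i+y\geq h-\delta\geq t$. If $b=|B|$, then \eqref{eq:nest} and \eqref{eq:delta}
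give
\[
n(h-d_i)\ \geq\ (n-|Y|-|Z|)\,h+|Q|-|B|\ \geq\ (n-|Y|)(t+\delta)-b .
\]
Adding \eqref{eq:y} yields $n(h-d_i+y)\geq nt$.\qed
\end{proof}

\begin{corollary}\label{cor:half}
Under bi-valued utilities, the rule that returns $\frac12x^{\HZ}+\frac12x^{\IK}$ is
strategyproof, envy-free, Pareto optimal and computable in polynomial time. It
secures half of the NB gains.
\end{corollary}
\begin{proof}
Averaging preserves the linear inequalities that define strategyproofness and
envy-freeness. The average of two maximum fractional matchings is maximum, which
gives Pareto optimality. The gain guarantee is Theorem~\ref{th:sum}.\qed
\end{proof}

\section{Limits on What Can Be Secured}

The next bound does not assume that the rule is efficient or symmetric. It also
applies to rules that are only approximately envy-free or strategyproof. The idea
is that NB helps the plain agents by moving the broad agents onto $o_1$. A fair or
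truthful rule cannot do so fully, because the agents who like only $o_1$ must get
comparable shares of it.

\begin{theorem}\label{th:34}
Under 1-0 utilities, suppose that a rule secures a fraction $\rho$ of the NB gains
for all $n$. If its envy ratio is at most $c$ for all $n$, or its incentive ratio is
at most $c$ for all $n$, then
\[
\rho\leq1-\frac1{(1+\sqrt c)^2}.
\]
In particular, $\rho\leq3/4$ if the rule is envy-free or strategyproof.
\end{theorem}
\begin{proof}
We may assume $\rho>0$, so the rule is proportional. Let $q=1/(1+\sqrt c)$, let
$r\geq2$ be an integer, and let $K=\lceil r/q\rceil$. Let $n>K$ be a multiple of $r$,
and take a set $S$ of $n/r$ items with $o_1\notin S$. The last $n-K$ agents are
\emph{plain} and like $S$. Independently, each of the first $K$ agents is
\emph{broad} with probability $q$ and likes $S\cup\{o_1\}$. Otherwise she is
\emph{narrow} and likes only $o_1$. Let $m$ be the number of broad agents, and let
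$\sigma$ be the total amount of $o_1$ that the rule gives them. We first show that
\begin{equation}\label{eq:sigma}
\mathbb E[\sigma]\leq\frac{cq}{cq+1-q}.
\end{equation}

Suppose that the incentive ratio is at most $c$. With the other reports fixed, an
agent's share of $o_1$ when broad is at most $c$ times her share when narrow. Taking
expectations and summing over the $K$ agents gives
$\mathbb E[\sigma]/q\leq c\,(1-\mathbb E[\sigma])/(1-q)$, which is
\eqref{eq:sigma}. Suppose instead that the envy ratio is at most $c$. Then each broad
agent has at most $c$ times as much of $o_1$ as each narrow agent. So
$\sigma\leq cm/(cm+K-m)$, which also holds for $m\in\{0,K\}$. This bound is concave
in $m$, and Jensen's inequality gives \eqref{eq:sigma}.

By proportionality, the broad agents hold at least $m/r-\sigma$ of $S$. The total
gain of the plain agents under the rule is therefore at most
\begin{equation}\label{eq:plain}
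\frac nr-\Big(\frac mr-\sigma\Big)-\frac{n-K}r=\frac{K-m}r+\sigma .
\end{equation}

Now let $t$ be the NB gain of any plain agent. If she is satiated, then
$nt\geq n/2\geq K/r$. Otherwise her closed set $A$ from Lemma~\ref{lem:nb} satisfies
$|D(A)|\leq nt+\sum_{k\in A}d_k$. If $A$ has only plain agents, this gives
$nt\geq K/r$. If not, then $D(A)=S\cup\{o_1\}$, and
$\sum_{k\in N}d_k=(n-K+m)/r+K/n$ gives $nt\geq(K-m)/r+1-K/n$. In all cases,
\begin{equation}\label{eq:t}
nt\geq\frac{K-m}r+\min\Big\{1,\frac mr\Big\}-\frac Kn .
\end{equation}

Sum the guarantee over the $n-K$ plain agents, take expectations, and let
$n\to\infty$. By \eqref{eq:sigma}--\eqref{eq:t},
\[
\rho\Big(\frac{K(1-q)}r+\mathbb E\min\Big\{1,\frac mr\Big\}\Big)
\leq\frac{K(1-q)}r+\frac{cq}{cq+1-q}.
\]
As $r\to\infty$, we have $K/r\to1/q$, and $m/r\to1$ in probability. The left side
tends to $\rho/q$. Hence
\[
\rho\leq1-\frac{q(1-q)}{cq+1-q}=1-\frac1{(1+\sqrt c)^2},
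\]
as claimed.\qed
\end{proof}

Finally, we show that Corollary~\ref{cor:half} does not survive a private third
value. For general utilities and $n\geq3$, a strategyproof and Pareto optimal rule
can be neither symmetric \citep{Zhou90} nor proportional \citep{Anno24}. Our bound
does not assume Pareto optimality. We let one item act as money and adapt the
familiar argument that a truthful seller cannot extract a constant fraction of an
unknown value from a single buyer \citep[see][]{GHKSW06}.

\begin{theorem}\label{th:tri}
Let $n\geq3$ and $K\geq1$, and put $\delta_k=2^{-k}/n$. Suppose that agents
$2,\ldots,n$ have utilities $(1,0,\ldots,0)$ and that agent $1$ has utilities
$(1,\delta_k,0,\ldots,0)$ for a private $k\in\{1,\ldots,K\}$. No rule that is
strategyproof on these $K$ profiles secures more than a fraction $9/K$ of the NB
gains.
\end{theorem}
\begin{proof}
We first find the NB gains when the middle value is $\delta\leq1/n$. The total gain
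of agents $2,\ldots,n$ is $p=1/n-x_{11}$, and $g_1=\delta(x_{12}-1/n)-p$. Since
$x_{12}\leq1-x_{11}$,
\[
g_1+(1-\delta)\,p\leq G,\qquad\text{where }G=\delta(1-2/n).
\]
Subject to this constraint, the product of the gains is largest when $g_1=G/n$ and
each other agent gains $G/(n(1-\delta))$. These gains are attainable. They have
$p\leq1/n$, so we can give agent $1$ the amount $1/n-p$ of $o_1$, fill her row with
$o_2$, and divide everything else equally among the others. Thus the total NB gain of
agents $2,\ldots,n$ is at least $\delta(n-1)(n-2)/n^2\geq2\delta/9$.

Consider a strategyproof rule that secures a fraction $\rho>0$. It is proportional.
Let $p_k\geq0$ and $q_k$ be its values of $p$ and $x_{12}$ at $\delta_k$. Type
$\delta_k$ does not benefit from reporting $\delta_{k+1}$, so
$q_k-q_{k+1}\geq(p_k-p_{k+1})/\delta_k$ for $k<K$. Proportionality gives
$q_K\geq p_K/\delta_K$. Adding these inequalities and using $\delta_{k-1}=2\delta_k$,
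\[
1\geq q_1\geq\frac{p_1}{\delta_1}
+\sum_{k=2}^Kp_k\Big(\frac1{\delta_k}-\frac1{\delta_{k-1}}\Big)
\geq\frac12\sum_{k=1}^K\frac{p_k}{\delta_k}.
\]
The guarantee implies $p_k\geq2\rho\delta_k/9$ for every $k$. Hence
$\rho\leq9/K$.\qed
\end{proof}

\begin{corollary}
Let $n\geq3$. If one agent may report any utility function with at most three
values and all others have 1-0 utilities, then no strategyproof rule secures a
positive fraction of the NB gains.
\end{corollary}
\begin{proof}
The domain contains the profiles of Theorem~\ref{th:tri} for every $K$.\qed
\end{proof}

\section{Conclusions}

Under 1-0 utilities, Nash bargaining from the uniform assignment violates
envy-freeness and strategyproofness by factors linear in $n$. Under bi-valued
utilities, both properties can be restored, with Pareto optimality, at the cost of
at most half of each agent's gain. In the worst case, either property costs at least
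a quarter. The main question left open is the exact fraction in $[1/2,3/4]$ that can
be secured. We also do not know whether a group-strategyproof rule can secure a
constant fraction, or what is possible when all utilities come from one fixed set of
three values.

\end{document}
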